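# A Step-Size Threshold for the Second-Order Convergence of Single-Timescale Actor-Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

Actor-critic is known to escape saddle points when the critic is refitted to high accuracy before every policy update and the gradient noise is assumed to excite the unstable directions. We study the algorithm that updates the actor and the critic once per transition. Its behavior is governed by the product $\beta\varsigma$, where $\beta$ is the ratio of the critic step-size to the actor step-size and $\varsigma$ is the smallest eigenvalue of the critic's feature covariance.

When $\beta\varsigma\le 1/10$, the algorithm can be attracted to the *worst* policy in its class and remain there for a superpolynomial time. This happens with a tabular critic and a log-linear actor, at a minimizer with positive definite Hessian, and added noise does not prevent it.

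When $\beta\varsigma$ exceeds a constant, the same algorithm reaches an $\epsilon$-second-order stationary point in $O(\epsilon^{-3.5-\eta})$ transitions, where $\eta>0$ is arbitrary and determines the constant. For log-linear policies and wide two-layer networks, this bound is dimension-free and requires neither added noise nor any assumption on the noise. It also tolerates critic approximation error.

## 1. Introduction

An actor-critic algorithm improves a policy using a learned value function, so its update is a biased estimate of the policy gradient. For restricted policy classes, most analyses conclude that the gradient of the return becomes small. That conclusion is equally true at a maximum, a saddle point and a minimum.

Mu and Klabjan (2024) obtained a second-order guarantee for a double-loop algorithm. It takes $\tilde O(\epsilon^{-6.5})$ policy updates, each preceded by $\tilde O(\epsilon^{-8})$ temporal difference (TD) steps. Their theorem assumes that the critic can represent the value function exactly and that the noise has variance bounded below in the unstable directions. They leave open the cases of single-loop updates and of an imperfect critic.

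In a single loop, the bias is no longer a small external error. The critic describes the policy of the recent past, so its error is a delayed feedback from the actor's own motion. Near a stationary point, this feedback has the same order as the curvature that should push the actor away. We show that it can overcome the curvature, and we determine up to a constant factor the step-size ratio that rules this out.

**Related Work**

*Escaping Saddle Points.* Finite-time results for stochastic gradient descent typically add noise (Jin et al., 2021) or assume that the noise is correlated with the unstable directions (Daneshmand et al., 2018). Fang et al. (2019) obtain $\tilde O(\epsilon^{-3.5})$ for unbiased gradients with dispersive noise. Qiu et al. (2026) study asymptotic avoidance of saddle points without an excitation condition. We use the comparison of two nearby runs from Jin et al. (2017), and the ball-shaped blocks and averaged output from Fang et al. (2019).

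*Vanilla Policy Gradient.* Zhang et al. (2020) prove an $\tilde O(\epsilon^{-9})$ bound, deriving excitation from conditions that include a positive definite Fisher matrix. Yang et al. (2021) obtain $\tilde O(\epsilon^{-4.5})$ under an excitation condition. Khorasani et al. (2023) reach $\tilde O(\epsilon^{-3})$ with a different kind of method, which uses Hessian information and variance reduction and has no critic.

*Actor-Critic Algorithms.* Asymptotic convergence goes back to Konda and Tsitsiklis (2003) and Bhatnagar et al. (2009). With proportional step-sizes, $\tilde O(\epsilon^{-4})$ samples give $\|\nabla J\|\le\epsilon$ in sampling models close to ours (Chen et al., 2021; Olshevsky and Gharesifard, 2023; Chen and Zhao, 2023). Our Lyapunov function follows their small-gain reasoning. Recent work gives further single-loop rates (Hamza and Chen, 2026) and two-timescale concentration bounds (Panda and Bhatnagar, 2026). We know of no published second-order analysis of the single-timescale algorithm.

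*Timescales and Stability.* Fiez and Ratliff (2020) show that the step-size ratio decides the stability of spurious equilibria of gradient descent-ascent. Our parity statement is an analogue of the odd-number limitation in delayed feedback control (Ushio, 1996). Two steps of our proofs are related to asymptotic coupling (Hairer, 2002) and logarithmic convexity (Agmon and Nirenberg, 1967).

**Our Contributions**

- For every step-size ratio, we give an MDP on which actor-critic with a tabular critic is attracted to the unique global minimizer of the return (Theorem 4.2). In contrast, a nondegenerate stationary point with an odd number of ascent directions is unstable at every ratio (Theorem 4.1).
- We prove that a ratio of order $1/\varsigma$, independent of $\epsilon$, gives second-order convergence in $O(\epsilon^{-3.5-\eta})$ transitions (Theorem 3.3). The counterexample shows that this order is necessary. The rate improves on the $\tilde O(\epsilon^{-14.5})$ samples of the double loop, and on the first-order rate $\tilde O(\epsilon^{-4})$ above.
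- We replace the noise assumption by a structural condition that every log-linear policy satisfies, and we allow an imperfect critic. With added Gaussian noise, the result holds for all smooth policies.

Section 2 sets up the problem. Sections 3 and 4 treat the two sides of the threshold, and Section 5 concludes. The proofs are in the appendices.

## 2. Problem Formulation

### 2.1 Markov Decision Process

Consider a finite MDP $(\mathcal S,\mathcal A,\mathcal P,\mathcal R)$ with initial distribution $\rho_0$, discount $\gamma\in(0,1)$, and policies $\pi_\theta$, $\theta\in\mathbb R^M$. Let $\mathbb E_\theta$ denote expectation over a trajectory of $\pi_\theta$ started from $\rho_0$. We maximize
$$J(\theta)=\mathbb E_\theta\sum_{t\ge0}\gamma^t\mathcal R(s_t,a_t).$$
The value function is $V^{\pi_\theta}$, and the score is $\psi_\theta(s,a)=\nabla\log\pi_\theta(a|s)$. The critic is $V_w(s)=w^\top\phi(s)$ with $w\in\mathbb R^N$. We write
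$$\|V\|_\theta^2=\mathbb E_\theta\sum_t\gamma^tV(s_t)^2,\qquad |z|_\theta=\|V_z\|_\theta .$$
Unmarked norms are Euclidean or operator norms.

### 2.2 Actor-Critic Algorithm

We analyze one-step actor-critic (Sutton and Barto, 2018), with geometric restarts so that states are visited in proportion to the discounted measure. The critic estimates state values, whereas that of Mu and Klabjan estimates action values.

> **Algorithm 1: Single-Timescale Actor-Critic**
>
> **Input:** $\theta_0$, $w_0$, actor step-size $\mu$, ratio $\beta$.
>
> For each episode $j=0,\dots,T-1$, draw $s\sim\rho_0$ and repeat:
> 1. Draw $a\sim\pi_\theta(\cdot|s)$ and $s'\sim\mathcal P(\cdot|s,a)$.
> 2. Set $\delta=\mathcal R(s,a)+\gamma V_w(s')-V_w(s)$.
> 3. Update $\theta\leftarrow\theta+\mu\,\delta\,\psi_\theta(s,a)$ and $w\leftarrow w+\beta\mu\,\delta\,\phi(s)$.
> 4. End the episode with probability $1-\gamma$. Otherwise set $s\leftarrow s'$.

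Let $X_j=(\theta_j,w_j)$ be the parameters after $j$ episodes. An episode has $1/(1-\gamma)$ transitions on average. The *perturbed* algorithm also adds $\mu\nu_j$ to $\theta$ after episode $j$, with independent $\nu_j\sim\mathcal N(0,I_M)$.

With the parameters frozen, the mean update direction over an episode is
$$F(\theta,w)=\mathbb E_\theta\sum_t\gamma^t\big(\delta_t\psi_\theta(s_t,a_t),\ \beta\,\delta_t\phi(s_t)\big).$$

### 2.3 Second-Order Stationary Points

**Definition 2.1.** A point $\theta$ is an *$\epsilon$-second-order stationary point* if $\|\nabla J(\theta)\|\le\epsilon$ and $\lambda_{\max}(\nabla^2J(\theta))\le\sqrt\epsilon$.

The version with $\sqrt{\chi\epsilon}$, where $\chi$ is the Lipschitz constant of the Hessian, follows by rescaling $\epsilon$ by a constant.

## 3. Second-Order Convergence Above the Threshold

### 3.1 Assumptions

**Assumption 3.1.** For all $\theta,s,a$, we have $|\mathcal R(s,a)|\le\mathcal R_{\max}$, $\|\psi_\theta(s,a)\|\le G$ and $\|\nabla^2\log\pi_\theta(a|s)\|\le G_2$. Moreover, $\nabla^2\log\pi_\theta(a|s)$ is $G_3$-Lipschitz in $\theta$.

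**Assumption 3.2.** We have $\|\phi(s)\|\le1$, and there is $\varsigma>0$ such that $|z|_\theta^2\ge\varsigma\|z\|^2$ for all $\theta$ and $z$.

The first assumption is that of Mu and Klabjan. The second holds whenever the features are linearly independent on the support of $\rho_0$. No mixing assumption is needed. Define
$$A_\theta=\mathbb E_\theta\sum_t\gamma^t\phi(s_t)\big(\phi(s_t)-\gamma\phi(s_{t+1})\big)^\top,\qquad B_\theta=\mathbb E_\theta\sum_t\gamma^{t+1}\psi_\theta(s_t,a_t)\phi(s_{t+1})^\top .$$
The matrix $A_\theta$ has positive definite symmetric part (Lemma A.1). Hence the second component of $F(\theta,\cdot)$ has a unique zero $w^*(\theta)$, the TD fixed point. Let $W_\theta$ be the Jacobian of $w^*$.

Let $\bar V$ be an upper bound on $|V_{w^*(\theta)}(s)|$ over all $\theta$ and $s$. Such a bound always exists. For an exact critic we can take $\bar V=\mathcal R_{\max}/(1-\gamma)$.

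Two further quantities limit the attainable accuracy:
$$\epsilon_{\rm app}=\sup_\theta\|V_{w^*(\theta)}-V^{\pi_\theta}\|_\theta,\qquad \epsilon_{\rm pol}=\sup_{\theta,s,a,a'}\|\nabla^2\log\pi_\theta(a|s)-\nabla^2\log\pi_\theta(a'|s)\| .$$
Every log-linear policy $\pi_\theta(a|s)\propto\exp(\theta^\top x(s,a))$ has $\epsilon_{\rm pol}=0$. A softmax policy with logits $m^{-1/2}\sum_{i\le m}\pm\tanh(\theta_i^\top x(s,a))$ and $\|x\|\le1$ has $\epsilon_{\rm pol}=O(m^{-1/2})$, with $G,G_2,G_3$ independent of the width $m$.

### 3.2 Main Result

**Theorem 3.3.** *Suppose Assumptions 3.1 and 3.2 hold. There is a constant $C_*$, depending only on $\gamma,\mathcal R_{\max},G,\bar V$, with the following property. Fix $\kappa\in(0,1/20]$ and a ratio $\beta$ with*
$$\beta\varsigma\ge C_*/\kappa .$$
*Let $\epsilon\le\epsilon_0$ satisfy $\epsilon_{\rm app}+\epsilon_{\rm pol}^2\le\epsilon^{1+4\kappa}$. Run Algorithm 1 from any $(\theta_0,w_0)$ with*
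$$\mu=\epsilon^{1.5+10\kappa},\qquad T=\lceil\epsilon^{-3.5-17\kappa}\rceil .$$
*Set $l=\lceil1/(\mu\sqrt\epsilon)\rceil$, draw $i$ uniformly from $\{0,\dots,T-l\}$, and let $\hat\theta$ be the mean of $\theta_i,\dots,\theta_{i+l-1}$. Then $\hat\theta$ is an $\epsilon$-second-order stationary point with probability at least $1-C\epsilon^\kappa$.*

*The constants $\epsilon_0$ and $C$ depend only on $\gamma,\mathcal R_{\max},G,G_2,G_3,\bar V,\varsigma,\beta,\kappa,\|w_0\|$. For the perturbed algorithm, the same statement holds with $\epsilon_{\rm pol}$ deleted from the hypothesis and with $\epsilon_0,C$ also depending on $M$.*

*Proof.* See Appendix A.

Without added noise, the condition on $\epsilon_{\rm pol}$ is nearly necessary. Take one state and two actions, with rewards $1,0$ and logits $\epsilon_{\rm pol}(1-\cos\theta),0$. At $\theta=0$ both scores vanish, so the actor never moves. Yet $J''(0)=\epsilon_{\rm pol}/(4(1-\gamma))$.

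The proof never bounds a variance from below. It compares two runs with slightly different initial parameters in two ways.

First, we feed both runs the *same data*. When $\epsilon_{\rm pol}$ and $\epsilon_{\rm app}$ are small, their difference does not grow, because the curvature of $J$ acts only through the distribution of the data. The two runs then assign nearly the same probability to every event, so they have nearly the same chance of staying near a saddle point.

Second, we let each run draw its *own data*, coupled as closely as possible. Above the threshold their difference now grows, so they cannot both stay. Each run therefore stays with probability at most about $1/2$. A Lyapunov function then limits how many escapes can occur.

## 4. Attraction to Minimizers Below the Threshold

### 4.1 Stability at an Arbitrary Ratio

Define a linear map on $\mathbb R^M\times\mathbb R^N$ by
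$$\Gamma_\theta(u,x)=\big(\nabla^2J(\theta)u+B_\theta z,\ -\beta A_\theta z\big),\qquad z=x-W_\theta u. \tag{1}$$
For an exact critic, this is the Jacobian of $F$ at $(\theta,w^*(\theta))$. It decides whether the algorithm leaves a stationary point.

**Theorem 4.1.** *Suppose Assumptions 3.1 and 3.2 hold with $\epsilon_{\rm app}=\epsilon_{\rm pol}=0$. Let $\nabla J(\theta^*)=0$ and $X^*=(\theta^*,w^*(\theta^*))$. Fix any $\beta,q>0$. For all sufficiently small $\mu$, the conclusions of (a) and (b) hold with probability at least $1-\mu^q$, with or without the perturbation.*

*(a) Suppose every eigenvalue of $\Gamma_{\theta^*}$ has negative real part. There are $r_0,c,C>0$, independent of $\mu$, such that if $\|X_0-X^*\|\le r_0$, then*
$$\|X_j-X^*\|\le Ce^{-c\mu j}\|X_0-X^*\|+\mu^{1/5}\quad\text{for all }j\le\mu^{-q}.$$

*(b) Suppose some eigenvalue has positive real part, and fix $\eta\in(0,1/5]$. From any $X_0$, we have $\|X_j-X^*\|>\mu^\eta$ for some $j\le\mu^{-1-\eta}$.*

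*(c) If $\nabla^2J(\theta^*)$ is nonsingular and has an odd number of positive eigenvalues, then case (b) applies for every $\beta$.*

*Proof.* See Appendix B.1.

### 4.2 Main Result

By part (c), a counterexample needs at least two ascent directions. Two are enough.

**Theorem 4.2.** *For every $n\ge1$ there is an MDP with $4n+2$ states, 16 actions and $\gamma=1/2$, together with a log-linear policy on $\mathbb R^2$ and a tabular critic, such that:*

1. *Assumptions 3.1 and 3.2 hold with $\varsigma=1/(16n)$ and $\epsilon_{\rm app}=\epsilon_{\rm pol}=0$. The bounds $\mathcal R_{\max},G,G_2,G_3,\bar V$ are absolute constants.*
2. *The return is $J(\theta)=\frac12\tanh^2\theta^{(1)}+2\tanh^2\theta^{(2)}$. Its unique global minimizer is $\theta^*=0$, where $\nabla^2J=\operatorname{diag}(1,4)$.*
3. *Whenever $\beta\varsigma\le1/10$, Theorem 4.1(a) applies at $X^*=(0,0)$.*

*Proof.* See Appendix B.2.

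In particular, from the zero initialization the return stays at $O(\mu^{2/5})$ for any polynomial number of episodes, although $\sup J=5/2$. From nearby initializations, the algorithm drives the return down to this level.

On this family, $C_*$ is an absolute constant. Theorems 3.3 and 4.2 therefore place the threshold at $\beta=\Theta(1/\varsigma)$. For a tabular critic, the ratio may have to grow linearly with the number of states.

## 5. Conclusion

A lagging critic can turn the worst policy into an attractor. A step-size ratio of order $1/\varsigma$ is necessary in the worst case to exclude this. It is also sufficient for second-order convergence using only the algorithm's own sampling noise.

The two thresholds agree only up to a constant, and we have not optimized $\epsilon_0$. We do not claim that the exponent $3.5$ is optimal. It remains open whether the loss $17\kappa$ can be removed at a fixed ratio with dimension-free constants, and whether the result extends to sampling without restarts.

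## Appendix A. Proof of Theorem 3.3

### A.1 Key Lemmas and Proof Sketch

**Conventions.** Constants $c,C>0$ depend on the quantities listed in Theorem 3.3, and $\mu$ is sufficiently small. Both $x\lesssim y$ and $x=\tilde O(y)$ mean $|x|\le C\log^C(1/\mu)\,y$.

An event holds *with overwhelming probability* (w.o.p.) if, for every $q$, it fails with probability at most $\mu^q$ once $\mu$ is small. Our bounds are uniform, so we may intersect polynomially many such events.

W.o.p., none of polynomially many episodes is longer than $\ell_{\max}=\lceil\log^2(1/\mu)\rceil$. We therefore cut all episodes at that length. The perturbed algorithm is treated in Section A.7.

Put
$$z(X)=w-w^*(\theta),\qquad \mathcal L(X)=J(\theta)-\tfrac\varsigma2\|z(X)\|^2 .$$
We have $|J|\le\mathcal R_{\max}/(1-\gamma)$ and $\|w^*\|\le\bar V/\sqrt{\varsigma(1-\gamma)}$. So we can fix a constant $R\ge\sup\|w^*\|+2$ such that $\mathcal L(X)\ge\mathcal L(X_0)-1$ implies $\|w\|\le R-2$. All estimates are made on $\{\|w\|\le R\}$. The symbol $\partial$ denotes a Jacobian.

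The first three lemmas reduce the algorithm to a noisy Euler scheme for $F$.

**Lemma A.1.** *The maps $F$, $\nabla J$, $w^*$, $A_\theta$ and $B_\theta$ are bounded and have bounded Lipschitz derivatives. There is $C_0\ge1$, depending only on $\gamma,\mathcal R_{\max},G,\bar V$, such that*
$$z^\top A_\theta z\ge|z|_\theta^2/C_0,\qquad\|B_\theta z\|\le C_0|z|_\theta,\qquad\varsigma|z^\top W_\theta u|\le C_0|z|_\theta\|u\|. \tag{2}$$
*Moreover,*
$$F(X)=\big(\nabla J(\theta)+b(\theta)+B_\theta z(X),\ -\beta A_\theta z(X)\big),\qquad\|b(\theta)\|\le C\epsilon_{\rm app}, \tag{3}$$
*and $\|\partial F(\theta,w^*(\theta))-\Gamma_\theta\|\le C\sqrt{\epsilon_{\rm app}}$.*

**Lemma A.2.** *One episode has the form*
$$X_{j+1}=X_j+\mu F(X_j)+\mu\xi_{j+1}+\mu^2d_j,\qquad\|\xi_{j+1}\|,\|d_j\|\lesssim1, \tag{4}$$
*where $\xi_{j+1}$ has conditional mean zero. Episodes started at $X_j$ and $X_j'$ can be coupled so that, conditionally on the past,*
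$$\mathbb E\|\xi'_{j+1}-\xi_{j+1}\|^2\lesssim\|X'_j-X_j\|+\mu .$$

**Lemma A.3.** *Let $y_1,\dots,y_n$ be martingale differences in a Euclidean space, with $\|y_i\|\le a$ and $n$ polynomial in $1/\mu$. Then w.o.p.*
$$\Big\|\sum_iy_i\Big\|^2\lesssim a^2+\sum_i\mathbb E[\|y_i\|^2\mid\mathcal F_{i-1}].$$

The next lemma is the escape argument. It holds at every ratio.

**Lemma A.4.** *Let $K\ge\mu^{-c}$, $S\ge1$, $\Lambda=K/S\le C$ and $n=\lceil S/\mu\rceil$. Assume*
$$\mu S^3\le CK^{-7},\qquad\sqrt{\epsilon_{\rm app}}+\epsilon_{\rm pol}\le C/(KS).$$
*Fix $\bar\theta$ and write $\Gamma=\Gamma_{\bar\theta}$. Suppose there are quadratic forms $Q_t$ and rates $\sigma(t)>0$ on $[0,2S]$, bounded by $C$ together with their first two $t$-derivatives, such that:*

- *(E1) For all $D$ and $e$,*
$$\dot Q_t(D)+\nabla Q_t(D)^\top(\Gamma D+e)\ge2\sigma(t)Q_t(D)+cS^{-2}\|D\|^2-C\|e\|^2 .$$
- *(E2) Some unit vector $D^\circ$ has $Q_0(D^\circ)\ge c\Lambda$, and $\Pi(t)=\exp(2\int_0^t\sigma)$ satisfies $\Pi(S)\ge c\mu^{-2}$.*
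- *(E3) Some matrix $\Gamma'$ has $\|\Gamma-\Gamma'\|\le C\Lambda$ and $\|(I+\mu\Gamma')^j\|\lesssim1$ for $j\le n$.*

*Then, from any starting point, the probability that $X_0,\dots,X_n$ all lie within distance $\bar r=\log(1/\mu)/(KS)$ of $\bar X=(\bar\theta,w^*(\bar\theta))$ is at most $2/3$.*

The remaining two lemmas assume the hypotheses of Theorem 3.3, with $C_*=16C_0^3$. Set
$$K=\epsilon^{-\kappa},\qquad k=2/\kappa,\qquad\lambda=\tfrac12\sqrt\epsilon,\qquad r=\lambda K^{-2}.$$
Then
$$\mu=8\lambda^3K^{-10},\qquad\beta\varsigma\ge8kC_0^3,\qquad\sqrt{\epsilon_{\rm app}}+\epsilon_{\rm pol}\le4r,\qquad K^k\ge1/\mu .$$

**Lemma A.5.**

*(a) For all $X$ and $e$,*
$$\nabla\mathcal L(X)^\top(F(X)+e)\ge c\|F(X)+e\|^2-C(\|e\|^2+\epsilon_{\rm app}^2).$$

*(b) If $\max\{\lambda,\lambda_{\max}(\nabla^2J(\theta))\}\le\Lambda\le C$, then $\Gamma'=\Gamma_\theta-2\Lambda I$ satisfies $\|(I+\mu\Gamma')^j\|\lesssim1$ for $j\le\mu^{-2}$.*

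*(c) If $\Lambda=\lambda_{\max}(\nabla^2J(\theta))\ge\lambda$ and $S=K/\Lambda$, then $\Gamma_\theta$ satisfies (E1)–(E3).*

We divide the run into *blocks*. Reindex so that a block starts at $X_0$, and put
$$\Lambda=\max\{\lambda,\ \lambda_{\max}(\nabla^2J(\theta_0)),\ \|z(X_0)\|\},\qquad S=K/\Lambda,\qquad n=\lceil S/\mu\rceil .$$
The block ends at the first $m\le n$ with $\|X_m-X_0\|>r$, in which case it *exits*. If there is no such $m$, it ends at $m=n$.

**Lemma A.6.** *Consider a block that starts with $\|w\|\le R-2$.*

*(a) W.o.p.,*
$$\mathcal L(X_m)-\mathcal L(X_0)\ge c\lambda^3K^{-5}\,\mathbf 1\{\text{exit}\}-\tilde O(\lambda^3K^{-7}).$$

*(b) W.o.p., if the block does not exit, then for all $0\le i<i+h\le n$ the mean $\hat X$ of $X_i,\dots,X_{i+h-1}$ satisfies*
$$\|F(\hat X)\|\le\frac{2r}{h\mu}+Cr^2+\tilde O(h^{-1/2}+\mu).$$

*(c) If $\Lambda>\lambda$, the block exits with probability at least $1/3$.*

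### A.2 Proof of Theorem 3.3

Every block has at most $n_{\max}=\lceil K/(\lambda\mu)\rceil$ episodes. Construct $N_b=\lfloor T/n_{\max}\rfloor$ consecutive blocks, abandoning the construction if the inequality in Lemma A.6(a) fails. The number $N_b$ has order $K^6\lambda^{-3}$.

The loss terms in Lemma A.6(a) sum to $\tilde O(1/K)\le1$. By induction, every constructed block starts with $\mathcal L\ge\mathcal L(X_0)-1$, and hence with $\|w\|\le R-2$. So the lemma applies to each block, and w.o.p. the construction is never abandoned.

Since $\mathcal L$ is bounded above, at most $CK^5\lambda^{-3}\le CN_b/K$ blocks exit. Whether $\Lambda>\lambda$ is determined at the start of a block. By Lemma A.6(c), the expected number of such blocks is at most three times the expected number of exits.

Call a block *good* if it has $\Lambda=\lambda$ and does not exit. The expected number of good blocks is at least $(1-C/K)N_b$. Each has length $n_{\max}$, and $l/n_{\max}\le C/K$. Thus, with probability at least $1-C/K$, the iterates $X_i,\dots,X_{i+l}$ lie in one good block.

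On this event, Lemma A.6(b) with $h=l$ gives $\|F(\hat X)\|\le C\epsilon K^{-2}$ w.o.p. By (2) and (3),
$$\|\nabla J(\hat\theta)\|\le C(\|F(\hat X)\|+\epsilon_{\rm app})\le\epsilon .$$
Also, $\hat\theta$ is within $r$ of the block's first actor iterate. Hence $\lambda_{\max}(\nabla^2J(\hat\theta))\le\lambda+Cr\le\sqrt\epsilon$. ∎

### A.3 Proofs of Lemmas A.1–A.3

*Proof of Lemma A.1.* For any $V$, we have $\mathbb E_\theta\sum_t\gamma^{t+1}V(s_{t+1})^2\le\|V\|_\theta^2$. Cauchy–Schwarz then gives
$$z^\top A_\theta z\ge(1-\sqrt\gamma)|z|_\theta^2,\qquad\Big\|\mathbb E_\theta\sum_t\gamma^{t+1}V(s_{t+1})\psi_\theta(s_t,a_t)\Big\|\le\frac{G\|V\|_\theta}{\sqrt{1-\gamma}}. \tag{5}$$
This proves the first two bounds in (2).

The first two derivatives of the probability of a trajectory up to time $t$ are at most $C(t+1)^2$ times that probability. These factors are summable against $\gamma^t$. Together with Assumption 3.1, this gives the stated regularity of $F$, $A_\theta$, $B_\theta$ and
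$$\nabla J=\mathbb E_\theta\sum_t\gamma^t\mathcal R(s_t,a_t)\sum_{i\le t}\psi_\theta(s_i,a_i).$$
Since $\|A_\theta^{-1}\|\le C$, it also gives that of $w^*=A_\theta^{-1}\mathbb E_\theta\sum_t\gamma^t\mathcal R(s_t,a_t)\phi(s_t)$.

Differentiate the TD fixed point equation in direction $u$. With $\delta_t$ evaluated at $w^*(\theta)$,
$$y^\top A_\theta W_\theta u=\mathbb E_\theta\sum_t\gamma^t\delta_tV_y(s_t)\sum_{i\le t}u^\top\psi_\theta(s_i,a_i)\le(\mathcal R_{\max}+2\bar V)\,G\Big(\sum_t\gamma^t(t+1)^2\Big)^{1/2}|y|_\theta\|u\| .$$
Taking $y=W_\theta u$ and using (5) gives $|W_\theta u|_\theta\le C_0\|u\|$. Since $\varsigma\|z\|\|W_\theta u\|\le|z|_\theta|W_\theta u|_\theta$, the third bound in (2) follows.

The score has conditional mean zero given the state. By the policy gradient theorem, the first component of $F$ therefore equals
$$\nabla J+\mathbb E_\theta\sum_t\gamma^{t+1}(V_w-V^{\pi_\theta})(s_{t+1})\,\psi_\theta(s_t,a_t).$$
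Writing $w=w^*(\theta)+z$ and using (5) gives (3).

Finally, $\partial b$ is Lipschitz, so Taylor's formula gives $\|\partial b\|\le C\epsilon_{\rm app}/t+Ct$ for every $t>0$. Hence $\|\partial b\|\le C\sqrt{\epsilon_{\rm app}}$. Differentiating (3) at $z=0$ proves the last claim. ∎

*Proof of Lemma A.2.* The parameters move by $\tilde O(\mu)$ during an episode. Let $\xi_{j+1}$ be the centered version of $(X_{j+1}-X_j)/\mu$.

Couple two episodes by using the same initial state and termination coins, coupling the actions maximally, and using the same transitions while the actions agree. The total variation distance between $\pi_\theta(\cdot|s)$ and $\pi_{\theta'}(\cdot|s)$ is at most $G\|\theta-\theta'\|$. So the episodes differ with probability $\tilde O(\|X'_j-X_j\|+\mu)$.

If the episodes agree, their increments divided by $\mu$ differ by $\tilde O(\|X'_j-X_j\|+\mu)$. In all cases they differ by $\tilde O(1)$. This proves the second moment bound, since centering cannot increase it.

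Apply the same coupling to an episode whose parameters are frozen at $X_j$. It shows that the mean of $(X_{j+1}-X_j)/\mu$ is $F(X_j)+\tilde O(\mu+\gamma^{\ell_{\max}})$. This proves (4). ∎

*Proof of Lemma A.3.* We use the following consequence of Pinelis (1994, Theorem 3.4). If Hilbert space martingale differences are bounded by $a$ and their conditional second moments sum to at most $v^2$, then
$$\mathbb P\Big(\Big\|\sum_iy_i\Big\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2v^2+2ax/3}\Big).$$
For each $v^2=2^pa^2$ with $0\le p\le\lceil\log_2n\rceil$, stop the martingale just before the conditional second moments sum to more than $v^2$. Apply the inequality with $x=v\log^2(1/\mu)$ and take a union bound over $p$. ∎

### A.4 Proof of Lemma A.4

Let $p$ be the probability to be bounded. We may assume $\|X_0-\bar X\|\le\bar r$. Set
$$\Delta=\mu SK^3,\qquad X_0'=X_0+\Delta D^\circ .$$
The hypotheses give $\mu\le\Delta\le CK^{-4}S^{-2}$. In particular $\Delta\log(1/\mu)\le\bar r$. Let $p'$ be the probability that a run from $X'_0$ stays within $2\bar r$ of $\bar X$ through time $n$. We prove
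$$p'\ge p-o(1)\qquad\text{and}\qquad p+p'\le1+o(1).$$
Together these give $p\le1/2+o(1)$.

**Step 1: the same data.** Apply the updates of Algorithm 1 to one common sequence of transitions, starting from $X_0$ and from $X_0'$. This defines $X_j$ and $X_j'$ as functions of the data. Let $\mathbb P$ be the law of the data when the first actor chooses the actions, and $\mathbb P'$ the law when the second does. Then $X$ is a run of the algorithm under $\mathbb P$, and $X'$ is one under $\mathbb P'$.

Put $D_j=X'_j-X_j$. Let $\tau$ be the first $j$ with $\|X_j-\bar X\|>\bar r$ or $\|D_j\|>\Delta\log(1/\mu)$.

For a fixed transition, the Jacobian of the update direction with respect to $(\theta,w)$ is
$$\begin{pmatrix}\delta\,\nabla^2\log\pi_\theta(a|s)&\psi_\theta(s,a)(\gamma\phi(s')-\phi(s))^\top\\0&\beta\phi(s)(\gamma\phi(s')-\phi(s))^\top\end{pmatrix}.$$
It is bounded and Lipschitz. Its expected sum over an episode with frozen parameters is, up to $O(\gamma^{\ell_{\max}})$,
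$$\begin{pmatrix}\mathcal K(X)&B_\theta\\0&-\beta A_\theta\end{pmatrix},\qquad\mathcal K(X)=\mathbb E_\theta\sum_t\gamma^t\delta_t\nabla^2\log\pi_\theta(a_t|s_t).$$

Replacing $a_t$ in the Hessian by a fixed action changes $\mathcal K$ by at most $C\epsilon_{\rm pol}$. After that replacement, only $\mathbb E[\delta_t|s_t]$ matters. By the Bellman equation, this equals $\gamma\mathbb E[v(s_{t+1})|s_t]-v(s_t)$ with $v=V_w-V^{\pi_\theta}$. Therefore
$$\|\mathcal K(X)\|\le C(\epsilon_{\rm pol}+\epsilon_{\rm app}+\|z(X)\|). \tag{6}$$

Write $A,B$ for the matrices at $\bar\theta$, and let $\Gamma_0(u,x)=(Bx,-\beta Ax)$. For $j<\tau$, the two parameter vectors differ by at most $2\|D_j\|$ throughout episode $j$. Linearize the updates, use (6), and compare with a frozen episode as in Lemma A.2. Under $\mathbb P$ this gives
$$\|D_{j+1}-D_j\|\lesssim\mu\|D_j\|,\qquad\mathbb E[D_{j+1}|\mathcal F_j]=D_j+\mu\Gamma_0D_j+\tilde O\Big(\frac{\mu\|D_j\|}{KS}\Big).$$

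The quadratic form
$$\Psi(u,x)=\|u+\beta^{-1}BA^{-1}x\|^2+\|x\|^2$$
is equivalent to the squared norm, and $\nabla\Psi(D)^\top\Gamma_0D=-2\beta x^\top Ax\le0$. Thus, for $j<\tau$,
$$\mathbb E[\Psi(D_{j+1})|\mathcal F_j]\le\big(1+\tilde O(\mu/(KS))\big)\Psi(D_j).$$
Since $n\mu\le2S$, we obtain $\mathbb E\|D_{\tau\wedge n}\|^2\le C\Delta^2$. Markov's inequality gives $\mathbb P(\tau>n)\ge p-o(1)$.

Assumption 3.1 implies $\mathrm{KL}(\pi_\theta(\cdot|s)\,\|\,\pi_{\theta'}(\cdot|s))\le G_2\|\theta-\theta'\|^2/2$. By the chain rule, the divergence of $\mathbb P$ from $\mathbb P'$ on the first $\tau\wedge n$ episodes is
$$\tilde O(n\Delta^2)=\tilde O(\mu S^3K^6)=o(1).$$
Pinsker's inequality gives $\mathbb P'(\tau>n)\ge p-o(1)$. On $\{\tau>n\}$, the sequence $X'$ stays within $2\bar r$ of $\bar X$. Hence $p'\ge p-o(1)$.

**Step 2: separate data.** Now let $X$ and $X'$ both be runs of the algorithm, coupled in each episode by Lemma A.2. Again put $D_j=X'_j-X_j$. Let $\tau$ now be the first time either run is farther than $2\bar r$ from $\bar X$. It suffices to show that $\tau\le n$ w.o.p.

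We subtract the accumulated noise. Define
$$Z_j=\mu\sum_{i<j}(I+\mu\Gamma')^{j-1-i}(\xi'_{i+1}-\xi_{i+1})\mathbf 1\{i<\tau\},\qquad Y_j=D_j-Z_j .$$
By (E3) and Lemmas A.2 and A.3, w.o.p. we have for all $j\le n$
$$\|Z_j\|^2\lesssim\mu^2+\mu^2\sum_{i<j\wedge\tau}(\|D_i\|+\mu). \tag{7}$$
Assume (7) and $\tau>n$. We derive a contradiction.

Write $\Pi_j=\Pi(j\mu)$ and $\mathcal I=\sum_{j<n}\mu\|D_j\|^2/\Pi_j$. Insert $\|D_i\|\le\Delta+\|D_i\|^2/\Delta$ into (7). Since $\Pi_j\ge1$ is increasing,
$$\sum_{j<n}\frac{\mu\|Z_j\|^2}{\Pi_j}\lesssim\mu S^2\Delta+\frac{\mu S}\Delta\mathcal I=K^{-3}(S\Delta^2+\mathcal I). \tag{8}$$

By (4), we have $Y_{j+1}=Y_j+\mu(\Gamma Y_j+e_j)$ with
$$e_j=(\Gamma-\Gamma')Z_j+\big[F(X_j')-F(X_j)-\Gamma D_j\big]+\mu(d_j'-d_j).$$
Lemma A.1 gives
$$\|e_j\|\lesssim\Lambda\|Z_j\|+\|D_j\|/(KS)+\mu .$$

Expand $Q_t(Y)/\Pi(t)$ over one step. The second-order remainder is at most $C\mu^2(\|Y_j\|^2+\|e_j\|^2)/\Pi_j$. Since $\mu=o(S^{-2})$, condition (E1) gives
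$$\frac{Q_{(j+1)\mu}(Y_{j+1})}{\Pi_{j+1}}-\frac{Q_{j\mu}(Y_j)}{\Pi_j}\ge\frac\mu{\Pi_j}\big(cS^{-2}\|Y_j\|^2-C\|e_j\|^2\big).$$
Sum over $j<n$. Using (E2), (8), $S^{-1}\le\Lambda$ and $\|Y_j\|^2\ge\frac12\|D_j\|^2-\|Z_j\|^2$, we obtain
$$\frac{Q_{n\mu}(Y_n)}{\Pi_n}\ge c\Lambda\Delta^2+\frac{c\,\mathcal I}{S^2}-\tilde O\Big(\frac{\Lambda^2}{K^3}(S\Delta^2+\mathcal I)+\frac{\mathcal I}{K^2S^2}+S\mu^2\Big).$$
Because $\Lambda S=K$, the error term is $\tilde O(K^{-2}\Lambda\Delta^2+K^{-1}S^{-2}\mathcal I)$. It is absorbed by the first two terms. Consequently
$$\|Y_n\|^2\ge c\,\Pi_n\Lambda\Delta^2\ge c\Lambda S^2K^6\ge cK^7 .$$
On the other hand, $\|Y_n\|\le4\bar r+\|Z_n\|=o(1)$ by (7). This is the required contradiction. ∎

### A.5 Proof of Lemma A.5

Fix $\theta$, drop it from the notation, and write $H=\nabla^2J(\theta)$. We first show that for all $y,p\in\mathbb R^M$ and $z\in\mathbb R^N$,
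$$y^\top(y+Bz)+\varsigma z^\top\big(\beta Az+W(y+p+Bz)\big)\ge\tfrac12\|y\|^2+|z|^2-\frac{\|p\|^2}{16k}. \tag{9}$$
By (2) and $\beta\varsigma\ge8kC_0^3$, the left side is at least
$$\|y\|^2-2C_0\|y\||z|-C_0\|p\||z|+(8k-1)C_0^2|z|^2 .$$
Now use $2C_0\|y\||z|\le\frac12\|y\|^2+2C_0^2|z|^2$ and $C_0\|p\||z|\le4kC_0^2|z|^2+\|p\|^2/(16k)$.

**(a)** Take $y=\nabla J$, $p=b$ and $z=z(X)$. Then $\nabla\mathcal L^\top F$ equals the left side of (9) plus $y^\top p$. It is therefore at least $c(\|y\|^2+\|z\|^2)-C\epsilon_{\rm app}^2$. Also
$$\|\nabla\mathcal L\|\le C(\|y\|+\|z\|),\qquad\|F\|\le C(\|y\|+\|z\|+\epsilon_{\rm app}).$$
Young's inequality gives the claim.

**(b)** Let $s\in\mathbb C$ have $\operatorname{Re}s\ge2\Lambda$, and put $R_s=(s+\beta A)^{-1}$. Then $\|R_s\|\le C$. For $v=R_sWu$, take the real part of $v^*(s+\beta A)v=v^*Wu$. By (2), this gives $|v|\le C_0^2\|u\|/(\beta\varsigma)$. Hence $\|BR_sW\|\le1/8$.

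With $z=x-Wu$, the equation $(s-\Gamma)(u,x)=(u_0,x_0)$ is equivalent to
$$z=R_s(x_0-sWu),\qquad(s-H+sBR_sW)u=u_0+BR_sx_0 .$$
Every eigenvalue of the symmetric matrix $H$ is at most $\Lambda$, so $\|(s-H)u\|\ge|s|\|u\|/2$. It follows that $s-\Gamma$ is invertible, with
$$\|(s-\Gamma)^{-1}\|\le C(1+1/|s|).$$

Thus the spectrum of $\Gamma'$ lies in the open left half-plane. Apply Cauchy's formula to $(1+\mu s)^j$ on the boundary of the left half-disc of radius $\|\Gamma'\|+1$. On that contour, $|1+\mu s|^j\le(1+C\mu^2)^{j/2}\le C$.

The resolvent of $\Gamma'$ has norm at most $1$ on the arc. At the point $\mathrm iy$ it has norm at most $C(1+|2\Lambda+\mathrm iy|^{-1})$. Integrating gives $\|(I+\mu\Gamma')^j\|\le C\log(2+1/\Lambda)\lesssim1$.

**(c)** For $D=(u,x)$ and $z=x-Wu$, define
$$\sigma(t)=\frac k{t+2k/\Lambda},\qquad Q_t(D)=\tfrac12u^\top(H-\sigma(t)I)u-\tfrac\varsigma2\|z\|^2 .$$
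Then $\dot Q_t(D)=\sigma^2\|u\|^2/(2k)$. Take $y=(H-\sigma I)u$ and $p=\sigma u$. The quantity $\nabla Q_t(D)^\top\Gamma D$ is the left side of (9) plus $y^\top p$, and $y^\top p\ge2\sigma Q_t(D)$. Hence
$$\dot Q_t(D)+\nabla Q_t(D)^\top\Gamma D\ge2\sigma Q_t(D)+\tfrac12\|y\|^2+|z|^2+\frac{7\sigma^2}{16k}\|u\|^2 .$$
We have $\|\nabla Q_t(D)\|\le C(\|y\|+\|z\|)$, and $\sigma\ge c/S$ on $[0,2S]$. Young's inequality now gives (E1).

For a unit top eigenvector $v$ of $H$, we have $Q_0(v,Wv)=\Lambda/4$. Also
$$\Pi(S)=\big(1+K/(2k)\big)^{2k}\ge cK^{2k}\ge c\mu^{-2}.$$
This proves (E2). Part (b) gives (E3). ∎

### A.6 Proof of Lemma A.6

In this proof, set $\xi_{i+1}=0$ once the block has ended.

**(a)** We remove the noise by a correction that vanishes at both ends of the block. Let $\Gamma'=\Gamma_{\theta_0}-2\Lambda I$. For deterministic $0\le j\le m\le n$, define
$$\zeta_j=\sum_{i<j}\frac{(I+\mu\Gamma')^{j-1-i}\,\xi_{i+1}}{m-i},\qquad Z_j=\mu(m-j)\zeta_j .$$
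By Lemmas A.3 and A.5(b), w.o.p.
$$\|\zeta_j\|^2\lesssim\frac1{m-j+1}$$
for all pairs $(j,m)$ simultaneously. We may therefore take $m$ to be the end of the block.

Then $Z_0=Z_m=0$ and $\|Z_j\|^2\lesssim\mu S$. In particular $\|Z_j\|\le r$. Direct substitution gives
$$Z_{j+1}=(I+\mu\Gamma')Z_j+\mu\xi_{j+1}-\mu\zeta_{j+1}.$$
So $Y_j=X_j-Z_j$ has the same endpoints as $X_j$, and $Y_{j+1}=Y_j+\mu(F(Y_j)+e_j)$ with
$$e_j=F(X_j)-F(Y_j)-\Gamma'Z_j+\zeta_{j+1}+\mu d_j .$$

Within distance $2r$ of $X_0$, Lemma A.1 gives
$$\|\partial F-\Gamma'\|\le C\big(r+\|z(X_0)\|+\sqrt{\epsilon_{\rm app}}+\Lambda\big)\le C\Lambda .$$
Hence
$$\sum_{j<m}\mu\|e_j\|^2\lesssim\Lambda^2\mu S^2+\mu\sum_{j<m}\frac1{m-j}+S\mu^2\lesssim K^2\mu .$$
By smoothness of $\mathcal L$, Lemma A.5(a) and Cauchy–Schwarz,
$$\begin{aligned}\mathcal L(X_m)-\mathcal L(X_0)&\ge c\sum_{j<m}\mu\|F(Y_j)+e_j\|^2-\tilde O(K^2\mu+S\epsilon_{\rm app}^2)\\&\ge\frac{c\|X_m-X_0\|^2}S-\tilde O(\lambda^3K^{-7}).\end{aligned}$$
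If the block exits, the first term is at least $cr^2/S\ge c\lambda^3K^{-5}$.

**(b)** Sum (4) over the window and apply Lemma A.3. This gives
$$\Big\|\frac1h\sum_{j=i}^{i+h-1}F(X_j)\Big\|\le\frac{2r}{h\mu}+\tilde O(h^{-1/2}+\mu).$$
Expand each $F(X_j)$ about $\hat X$. The linear terms sum to zero, and each remainder is at most $Cr^2$.

**(c)** Apply (b) with $h=n$, noting that $S\ge K/C$. W.o.p., a block that does not exit has $\|F(\hat X)\|\le r$. By (2) and (3), this forces $\|z(X_0)\|\le C_1r$ for a constant $C_1$. So if $\|z(X_0)\|>C_1r$, the block exits w.o.p.

Otherwise $\|z(X_0)\|\le C_1r<\lambda$, and therefore $\Lambda=\lambda_{\max}(\nabla^2J(\theta_0))$. We have $\mu S^3\le8K^{-7}$ and $r\le1/(KS)$. By Lemma A.5(c), Lemma A.4 applies with $\bar\theta=\theta_0$. A block that does not exit stays within $(C_1+1)r\le\bar r$ of $\bar X$, which has probability at most $2/3$. ∎

### A.7 The Perturbed Algorithm

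Constants may now depend on $M$. W.o.p., every $\nu_j$ equals $\nu_j\mathbf 1\{\|\nu_j\|\le\log(1/\mu)\}$. This truncated variable is bounded and centered, so it can be included in $\xi_{j+1}$. Lemma A.2 remains true when coupled runs use the same $\nu_j$.

The only use of $\epsilon_{\rm pol}$ was in (6), in Step 1 of Lemma A.4. In that step, keep the untruncated $\nu_j$ as part of the data. Give the second run the perturbation
$$\nu_j'=\nu_j-\mathcal K(X_j)(\theta_j'-\theta_j),$$
and define $\mathbb P'$ so that $\nu'_j$ is standard Gaussian. Then $X'$ is again a run of the algorithm under $\mathbb P'$.

The shift cancels $\mathcal K$ in the conditional mean of $D_{j+1}$, so (6) is not needed. It adds at most $C\|D_j\|^2$ per episode to the divergence, which remains $\tilde O(n\Delta^2)$. The rest of the proof is unchanged. ∎

## Appendix B. Proofs of Theorems 4.1 and 4.2

### B.1 Proof of Theorem 4.1

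Constants may depend on the instance. We use only Lemmas A.1–A.4 and Section A.7, which place no restriction on $\beta$. Here $F(X^*)=0$ and $\partial F(X^*)=\Gamma:=\Gamma_{\theta^*}$.

**(a)** By Lyapunov's theorem, there are a positive definite quadratic form $\Psi$ and a radius $r_1\in(0,1]$ such that
$$\nabla\Psi(D)^\top F(X^*+D)\le-2c\Psi(D)\quad\text{for }\|D\|\le r_1 .$$
Let $D_j=X_j-X^*$. Until the first exit from this ball, (4) gives
$$\Psi(D_{j+1})\le(1-2c\mu)\Psi(D_j)+\mu\nabla\Psi(D_j)^\top\xi_{j+1}+\tilde O(\mu^2).$$
Unroll this inequality and apply Lemma A.3 to the stopped, geometrically weighted noise. W.o.p.,
$$\Psi(D_j)\le e^{-2c\mu j}\Psi(D_0)+\tilde O(\sqrt\mu)$$
for all $j\le\mu^{-q}$ up to and including the exit time. If $r_0$ is a small enough multiple of $r_1$, this excludes an exit and proves the bound.

**(b)** Choose $\sigma>0$ below the largest real part of an eigenvalue of $\Gamma$, and different from all these real parts. Solve the Lyapunov equation separately on the stable and unstable subspaces of $\Gamma-\sigma I$. This yields a quadratic form $Q$, positive on the unstable subspace, with
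$$\nabla Q(D)^\top\Gamma D\ge2\sigma Q(D)+c\|D\|^2 .$$
Lemma A.4 applies with $Q_t=Q$, $\sigma(t)=\sigma$, $K=S=\mu^{-\eta/2}$, $\Lambda=1$ and $\Gamma'=0$. Its radius $\bar r$ exceeds $\mu^\eta$.

Apply the lemma in $\lfloor K/2\rfloor$ consecutive periods, which together have at most $\mu^{-1-\eta}$ episodes. By the Markov property, the run stays in the ball throughout with probability at most $(2/3)^{\lfloor K/2\rfloor}$.

**(c)** The map $(u,z)\mapsto(u,z+W_{\theta^*}u)$ has determinant one. By (1),
$$\det(-\Gamma)=\det(-\nabla^2J(\theta^*))\,\det(\beta A_{\theta^*}).$$
The second factor is positive by (2), and the first is negative by hypothesis. So $\det(sI-\Gamma)$ is negative at $s=0$ and has a positive real root. ∎

### B.2 Proof of Theorem 4.2

**Construction.** Let
$$U=\begin{pmatrix}0&-3\\3&6\end{pmatrix},\qquad E=\begin{pmatrix}1/2&0\\0&-4\end{pmatrix}.$$
An action is a pair $(a,a')$ with $a,a'\in\{\pm1\}^2$. In every state,
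$$\pi_\theta(a,a')\propto\exp\big(\theta^\top(a+a')\big).$$
Thus $a$ and $a'$ are independent, with common mean $m=\tanh\theta$, taken coordinatewise.

The states are an initial state $o$, an absorbing state $\bot$ with reward zero, and the pairs $(y,i)\in\{\pm1\}^2\times\{1,\dots,n\}$.

- At $o$, the reward is $a^\top Ea'$, and the next state is $(y,i)$ with $i$ uniform. With probability $1/2$ we set $y=a$, and otherwise $y$ is uniform.
- At $(y,i)$, the reward is $4y^\top Ua$, and the next state is $\bot$.

The critic has one indicator feature per state.

**Parts 1 and 2.** The discounted weights of $o$ and $\bot$ are $1$ and $1/2$. The weight of $(y,i)$ is at least $1/(16n)$ for every $\theta$, and equals $1/(8n)$ at $\theta=0$. The critic is exact, and the rewards and policy features are bounded independently of $n$. This proves part 1.

Since $\mathbb Ey=m/2$ and $\gamma=1/2$,
$$J(\theta)=m^\top(E+U)m=\tfrac12m_1^2+2m_2^2 .$$
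This proves part 2. All values vanish at $\theta=0$, so $X^*=(0,0)$.

**Part 3.** Define
$$\omega=\frac\beta{8n}=2\beta\varsigma,\qquad v=\frac1{16n}\sum_{y,i}y\,w(y,i)\in\mathbb R^2 .$$
We linearize $F$ at $(0,0)$. In the actor component, the reward at $o$ contributes $2E\theta$, and the bootstrapped value at $o$ contributes $v$. The states $(y,i)$ contribute $U^\top\theta$, and $\bot$ contributes zero. The linear system is therefore
$$\begin{aligned}\dot\theta&=(2E+U^\top)\theta+v,\\ \dot w(y,i)&=\omega\big(4y^\top U\theta+\tfrac12w(\bot)-w(y,i)\big),\\ \dot w(\bot)&=-\tfrac\beta4w(\bot),\\ \dot w(o)&=\beta\Big(\frac1{8n}\sum_{y,i}w(y,i)-w(o)\Big).\end{aligned}$$

Since $\sum_yy=0$ and $\sum_yyy^\top=4I$, we have $\dot v=\omega(U\theta-v)$. So $(\theta,v)$ is a closed subsystem.

The component of $w(\cdot,\cdot)$ orthogonal to the functions $y_1,y_2$ decays at rate $\omega$ and is driven only by $w(\bot)$. The coordinate $w(o)$ drives no other coordinate. Thus the eigenvalues outside the $(\theta,v)$ subsystem are $-\omega$, $-\beta/4$ and $-\beta$.

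The characteristic polynomial of the $(\theta,v)$ subsystem is
$$\det\begin{pmatrix}s^2+(\omega-1)s-\omega&-3s\\3s&s^2+(\omega+2)s-4\omega\end{pmatrix}=s^4+k_3s^3+k_2s^2+k_1s+k_0,$$
where
$$k_3=1+2\omega,\qquad k_2=7-4\omega+\omega^2,\qquad k_1=\omega(2-5\omega),\qquad k_0=4\omega^2 .$$
By the Routh–Hurwitz criterion, all roots have negative real part if these coefficients are positive and $k_3k_2k_1>k_1^2+k_3^2k_0$.

The condition $\beta\varsigma\le1/10$ means $0<\omega\le1/5$. In this range, $1\le k_3^2\le2$, $k_2\ge6$ and $\omega\le k_1\le2\omega$. Therefore
$$k_3k_2k_1\ge6\omega>12\omega^2\ge k_1^2+k_3^2k_0 .$$
Every eigenvalue of $\Gamma_{\theta^*}$ has negative real part, so Theorem 4.1(a) applies. ∎
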